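# THE NUMBER OF OBSERVATIONS NEEDED FOR STOCHASTIC APPROXIMATION IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**1. Summary.** An experiment at a level $x$ in $R^d$ yields a random vector whose mean $M(x)$ is an unknown, bounded, monotone function of $x$. The errors are sub-Gaussian with covariance at most $\sigma^2I$, and the equation $M(x)=\alpha$ has a root in the unit ball. We wish to come, with a prescribed probability, within $h$ of a point where $M$ is within $\epsilon$ of $\alpha$. For fixed $d$, the least number of observations that always suffices is shown to be asymptotic to $2d\sigma^2\epsilon^{-2}\log(1/h)$ as $\epsilon$ and $h$ tend to $0$ in any manner. If $M$ has a fixed Lipschitz constant, the number needed to make $|M(x)-\alpha|\le\epsilon$ is asymptotic to $2d\sigma^2\epsilon^{-2}\log(1/\epsilon)$.

**2. Introduction.** Robbins and Monro (*Ann. Math. Statist.* 22 (1951), 400–407) showed that the root of a monotone regression function can be found without a model for the function. They left open the question of efficiency. The classical answers assume a nonsingular derivative at the root and describe the limit for one $M$ at a time. They do not give a sample size that will serve for every monotone $M$, which is what we seek.

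Write $U(c,r)$ for the closed ball with center $c$ and radius $r$, and $U(r)$ for $U(0,r)$. Given the past, an observation at level $x$ is distributed like a random vector $Y(x)$ with mean $M(x)$. We assume that

$$(M(x)-M(x'))\cdot(x-x')\ge0 .\tag{1}$$

Gradients of convex functions and the fields of convex-concave saddle problems have this property. We also assume, for known constants $0<\sigma\le C$, that

$$|M(x)-\alpha|\le C,\qquad E\,e^{s\cdot(Y(x)-M(x))}\le e^{C^2|s|^2/2}\quad(s\in R^d),\tag{2}$$

$$\operatorname{Cov}Y(x)\le\sigma^2I .\tag{3}$$

Conditions (2) and (3) are required only in $U(20)$, where all our observations will be taken.

Since $M$ may jump, let $M[x]$ be the intersection over $r>0$ of the closed convex hulls of $M(U(x,r))$. At a point of continuity it consists of $M(x)$ alone. Call $x$ an *$\epsilon$-root* if $M[x]$ meets $U(\alpha,\epsilon)$, and a *root* if it contains $\alpha$. Our last assumption is that $U(1)$ contains a root.

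Fix $0<\delta<1$. Let $n(\epsilon,h)$ be the least $n$ for which some sequential, possibly randomized, procedure with at most $n$ observations has the following property: for every such experiment, its estimate is within $h$ of an $\epsilon$-root with probability at least $1-\delta$. We shall prove that, for fixed $d,\sigma,C,\delta$,

$$n(\epsilon,h)\sim\frac{2d\sigma^2}{\epsilon^2}\log\frac1h\qquad(\epsilon\to0,\ h\to0).\tag{4}$$

The right side is the information $d\log(1/h)$ needed to name a point, divided by the information $\epsilon^2/2\sigma^2$ in one observation of a signal of size $\epsilon$. It is easy to show that this many observations are necessary. That they suffice is less evident when $d>1$, for the responses may point across a narrow valley and say almost nothing about the position of the root along it.

Our procedure examines the convex set of values taken by $M$ near the root. If a face of codimension $j$ comes within $\epsilon\sqrt{j/d}$ of $\alpha$, we move into the corresponding valley and fix $j$ coordinates for good. If no face does, each observation can be made to pay for just those coordinates that are still in doubt.

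The procedure rests on compactness and fixed point theorems and is not offered for practical use. We obtain no rate of convergence in (4), and no uniformity in $d$.

**3. Sample size theorems.** We take $\alpha=0$, put $\Lambda=\log(1/h)$, and fix $0<\eta\le1/20$. For the lower bound consider normal errors with covariance $\sigma^2I$ and

$$M_\theta(x)=(1+\eta)\epsilon\,\frac{x-\theta}{\max(|x-\theta|,h)} .\tag{5}$$

This is the gradient of a convex function, and its $\epsilon$-roots lie within $h$ of $\theta$. Let $\theta$ range over at least $(5h)^{-d}$ points of $U(1)$ at mutual distances at least $5h$. The events $A_\theta$ that the estimate falls within $2h$ of $\theta$ are disjoint.

Suppose $n\le(1-3\eta)2d\sigma^2\epsilon^{-2}\Lambda$, and let $P_*$ refer to $M=0$. Under $P_\theta$, the logarithm of $dP_\theta/dP_*$ is the sum of $\sum|M_\theta(x_t)|^2/2\sigma^2\le(1-\eta)d\Lambda$ and a martingale of variance at most $2d\Lambda$. By Chebyshev's inequality,

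$$P_\theta(A_\theta)\le O(1/\Lambda)+e^{(1-\eta/2)d\Lambda}P_*(A_\theta).$$

The average of the right side over $\theta$ tends to $0$. Hence we have

**THEOREM 1.** *As $\epsilon,h\to0$, $n(\epsilon,h)\ge(1-o(1))2d\sigma^2\epsilon^{-2}\Lambda$, even if $M$ is known to be a gradient and the errors to be normal.*

For the upper bound take $C=1$, put $a=\epsilon/\sqrt d$, and divide all responses by $a$, keeping the letters $Y$ and $M$. An $\epsilon$-root is now a point where $M[x]$ meets $U(\sqrt d)$. Put

$$N=2\sigma^2/a^2 .$$

We shall use at most $(1+13\eta)N\Lambda$ observations. A large constant $K$ is chosen first, and then $\epsilon$ and $h$ are taken small; in particular $a\le1/K$. The symbols $O$ and $o$ refer to $K\to\infty$ with $d,\sigma,\eta$ fixed, uniformly in everything else. In $O_K$ the constant may depend on $K$.

Two simple facts will be needed. From (1),

$$(M(z)-w)\cdot(z-\theta)\ge0\qquad\text{for }w\in M[\theta].\tag{6}$$

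Also, in a decreasing sequence of subsets of $U(R)$, at most $(1+2R/s)^d$ terms contain a point at distance more than $s$ from the next term, since such points are $s$-separated. We call this the *packing bound*.

*Runs.* A *run* in $U(c,D)$ is the Robbins–Monro recursion in which $z_1=c$ and $z_{t+1}$ is the projection on that ball of $z_t-Dy_t/(G\sqrt n)$. Suppose that, given the past, $y_t$ has mean $w_t$, with $|w_t|\le G$ and $Ee^{s\cdot(y_t-w_t)}\le e^{G^2|s|^2/2}$. Expanding $|z_{t+1}-u|^2$ and summing, we get for $u\in U(c,D)$

$$\sum_{t=1}^n y_t\cdot(z_t-u)\le\tfrac12D\sqrt n\Big(G+\frac1{nG}\sum_{t=1}^n|y_t|^2\Big).$$

Let bars denote averages and take $u=c-D\bar w/|\bar w|$ (or $u=c$ if $\bar w=0$). The usual exponential bounds for $\sum(y_t-w_t)$, $\sum(y_t-w_t)\cdot(z_t-c)$ and $\sum|y_t|^2$ then give

**LEMMA 1.** *Let $0<\kappa\le G$ and $0<\zeta\le1/2$. A run of suitable length $n=O(G^2\kappa^{-2}\log(1/\zeta))$ satisfies, with probability at least $1-\zeta$,*

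$$|\bar y-\bar w|\le\kappa,\qquad\frac1n\sum w_t\cdot(z_t-c)\le D(\kappa-|\bar w|).\tag{7}$$

*Mixed levels.* The values of $M$ may be as large as $1/a$. We remove this dependence on $\epsilon$ by mixing levels. A *mixed level* is a finitely supported probability measure $\mu$ on $U(20)$. Its *mean* is $\int M\,d\mu$, and its *cost at $x$* is

$$\int\big[M(z)\cdot(z-x)+K|z-x|\big]\,d\mu(z).$$

For $\tau>0$ let $W(x,\tau)$ be the closure of the set of means, of length at most $10K$, of mixed levels whose cost at $x$ is at most $\tau$. Let $W(x,0)=\bigcap_{\tau>0}W(x,\tau)$. These sets are compact and convex, and

$$W(x,\tau)\subset W(x',\tau+11K|x-x'|).\tag{8}$$

Let $\mu,\mu'$ have means $w,w'$ and costs at most $\tau,\tau'$ at $x,x'$. Put $D=\int|z-x|\,d\mu$ and $D'=\int|z-x'|\,d\mu'$. Integrating (1) against $\mu\times\mu'$ gives

$$(w-w')\cdot(x-x')\ge-\tau-\tau'+(K-|w'|)D+(K-|w|)D'.$$

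The same inequality for the pair $\mu',\mu'$ shows that $D'\le2\tau'/K$ if $|w'|\le K/2$. Therefore

$$(w-w')\cdot(x-x')\ge-\tau-19\tau'\quad\text{if }w\in W(x,\tau),\ w'\in W(x',\tau'),\ |w'|<K/2 .\tag{9}$$

Since $M$ is bounded, the estimate of $D'$ also shows that every vector of $W(x,0)$ shorter than $K/2$ belongs to $M[x]$. Conversely, $0\in W(\theta,0)$ at a root $\theta$.

A *pilot* at $x$, with tolerance $\tau$ and range $\rho\ge\tau$, makes runs in $U(x,D)$ with $G=1/a$ and $\kappa=K$, for $D=\tau/2K,\ \tau/K,\ 2\tau/K,\dots$. It stops at the first run with $|\bar y|\le9K$. If there is none up to the first $D\ge2\rho$, it gives up. Each run takes $n_0=O(NK^{-2}\log(1/\zeta))$ observations.

Suppose that every run satisfies (7). The empirical distribution of the levels in a run then has cost at most $2KD-D|\bar w|\le D(3K-|\bar y|)$. If the pilot stops at its first run, let $\mu$ be that distribution. Otherwise mix the distributions from the last two runs, with weights that make the average of their values of $|\bar y|$ equal to $9K$. The cost of this mixture is at most $3KD-9KD/2<0$. In both cases the mean $w$ of $\mu$ lies in $W(x,\tau)$.

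If an $\epsilon$-root is within $D/2$ of $x$, then by (6) the average in (7) is at least $-3KD/2-|\bar w|D/2$. Hence $|\bar w|\le5K$ and the pilot stops. In particular $W(x,\tau)$ is nonempty for all $x\in U(2)$, $\tau\ge0$.

To *measure* $\mu$ with $\nu$ observations, take $\lfloor\nu\mu(z)\rfloor$ observations at each atom $z$. Draw the remaining levels, at most $2n_0$ in number, independently with probabilities proportional to the fractional parts of $\nu\mu(z)$. The average response is $w+\xi$, where, given $\mu$,

$$E\xi=0,\qquad\operatorname{Cov}\xi\le\frac N{2\nu}\big(1+O(n_0/\nu)\big)I,\qquad Ee^{s\cdot\xi}\le e^{|s|^2/\nu a^2}.\tag{10}$$

We record this as

**LEMMA 2.** *A pilot makes $O(\log(K\rho/\tau))$ runs. If all satisfy (7), it either gives up or finds a mixed level with mean in $W(x,\tau)$, and it does not give up when an $\epsilon$-root is within $\rho$ of $x$. The mean can be measured with an error satisfying (10).*

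*Charts.* A *chart* is a $k$-dimensional affine subspace $S$, with a ball $U(c_S,r_S)$ in $S$, such that:

(i) if $x\in S$, $|x-c_S|\le4r_S$ and $\tau\le r_S$, the component normal to $S$ of every vector of $W(x,\tau)$ has length at most $\sqrt{d-k}$;

(ii) the ball contains a point $\theta$, the *target*, such that some vector of $W(\theta,0)$ is normal to $S$.

A target is an $\epsilon$-root. Our first chart is $R^d$ with the ball $U(1)$.

Within a chart we identify $S$ with $R^k$, project all measurements on $R^k$, and write $V(x,\tau)$ for the projection of $W(x,\tau)$. Pilots still operate in $R^d$. Then $0\in V(\theta,0)$, and (8) holds for $V$. So does (9), provided that $|w'|\le K/4$ and $x',\tau'$ are as in (i). We may translate the levels, and we may rescale levels and tolerances together.

Let $B$ be compact and convex, with $0\in B\subset U(10K)$. Put

$$b=2d,\qquad B'=B\cap U(b),\qquad H(z)=\max_{w\in B'}w\cdot z .$$

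A number $\beta=\beta(B)\in(0,1)$ will be attached to $B$ presently. A triple $(c,r,B)$, with $|c-c_S|\le3r_S$ and $0<r\le r_S$, is said to *fit* if

$$V(c,r)\subset B+U(\beta),\qquad B'\subset V(c,\beta r)+U(\beta).\tag{11}$$

By (9) it then follows that

$$w\cdot(x-c)\ge H(x-c)-\beta|x-c|-\tau-19\beta r\qquad\text{for }w\in V(x,\tau).\tag{12}$$

Call $B$ *stout* if every face $F$ of $B$, including $B$ itself, satisfies

$$\Phi(F)=\operatorname{dist}(0,F)^2+\dim F\ge k .\tag{13}$$

A stout set has dimension $k$ and no boundary point shorter than $1$, so it contains $U(1)$. For stout $B$ we put

$$\beta=e^{-4L},\qquad L=K^{1/4}.$$

If such a triple fits, (12) at $x=\theta$ gives $|\theta-c|\le20\beta r$. The target therefore lies in $U(c,K^{-6}r)$, which we call the *certified ball*.

Suppose next that $B$ is not stout, so that $\Phi_0=\inf\Phi<k$. We use a theorem of Asplund (*Israel J. Math.* 1 (1963), 161–162): for $l<k$, every point of a compact convex set in $R^k$ that lies in a face of dimension at most $l$ is a limit of points lying in exposed faces of dimension at most $l$. It yields an exposed face $F$ with $\Phi(F)<\min(k,\Phi_0+1)$.

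Let $l=\dim F$, let $\Pi$ be the linear subspace parallel to $F$, and let $v$ be the point of $F$ nearest $0$. If $v$ lay in a proper face of $F$, that face would have $\Phi<\Phi_0$. Thus $v$ is relatively interior to $F$, $v\perp\Pi$, and $|v|^2<k-l$. Let $z$, of length $1/(100K)$, expose $F$. Then $H(z)=\max_{w\in B}w\cdot z$, and for some $s_0>0$

$$H(z+e)\ge H(z)+s_0|e|\qquad(e\in\Pi).$$

Let a triple with this $B$ fit, and normalize it to $c=0$, $r=1$. Let $s\le1/(100K)$, $|x-z|\le4s$, $\tau\le s$, and $w\in V(x,\tau)$. By (8), (11) and (12), $w$ is within $\beta$ of $B$ and $w\cdot x\ge H(x)-s-20\beta$. As $s$ and $\beta$ tend to $0$, such vectors approach $F$ uniformly. We may therefore fix $s$, and then $\beta(B)<s_0s/21$, so that their components normal to $\Pi$ are shorter than $\sqrt{k-l}$.

If $x=z+e$ with $e\in\Pi$, $|e|=s$, and $w\in V(x,0)$, then

$$w\cdot e=w\cdot x-w\cdot z\ge H(z+e)-H(z)-21\beta>0 .$$

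The projection of $V(x,0)$ on $\Pi$ has nonempty compact convex values and, by (8), a closed graph. We have just seen that it points outward on the boundary of the ball of radius $s$ about $z$ in $z+\Pi$. By Kakutani's theorem it contains $0$ at some point of that ball. Thus (ii) holds for this ball, and (i) holds because $(d-k)+(k-l)=d-l$. We conclude

**LEMMA 3.** *A fitting triple $(c,r,B)$ with $B$ not stout determines a chart of lower dimension, whose ball lies in $U(c,r)$ and has radius at most $r/K$.*

*Surveys.* We next show how to find a fitting triple from a ball $U(c_0,r_0)$, where $|c_0-c_S|\le2r_S$ and $r_0\le r_S$. Normalize this ball to $U(1)$. Let $\mathcal P$ be the set of rational points of $U(2)$. Let $\mathcal F$ be the set of maps $f:\mathcal P\to U(10K)$ for which some $c\in U(1)$ satisfies $f(x)\cdot(x-c)\ge0$ on $\mathcal P$. In the product topology $\mathcal F$ is compact.

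Given such $f$ and $c$, let $A$ be the intersection over $s>0$ of the closed convex hulls of $f(\mathcal P\cap U(c,s))$. These hulls have nonnegative support functions, so $0\in A$. Put

$$B=\{w\in U(10K):\ .99v+.01w\in A\ \text{ for all }v\in A\cap U(b)\}.$$

Then $B$ is compact and convex and contains $A$. Iterating $v\mapsto.99v+.01w$ from $v=0$ shows that $B'=A\cap U(b)$. Let $\beta=\beta(B)$. By compactness there is $\beta_1\in(0,\beta)$ such that $w\in U(10K)$ is within $\beta$ of $B$ whenever all the points $.99v+.01w$, $v\in B'$, are within $2\beta_1$ of $A$.

We claim that there are $r\le1/4$, a finite $P\subset\mathcal P$, and $\tau>0$, depending only on $f$ and $c$, with this property: *if $V(x,\tau)$ comes within $\tau$ of $f(x)$ for each $x\in P$, then $(c,r,B)$ fits.*

First put into $P$ points $x\ne c$ at which $f$ is within $\beta_1/4$ of $A$, and whose directions $z$ from $c$ form a $\beta_1/(100K)$-net of the unit sphere. For $w'\in V(c,r)$ with $|w'|\le K/4$, (9) gives

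$$w'\cdot z\le f(x)\cdot z+\tau+(\tau+19r)/|x-c| .$$

For small $r$ and $\tau$, every such $w'$ is therefore within $\beta_1$ of $A$.

With $r$ fixed, add to $P$ points within $\beta r/(22K)$ of $c$ whose values under $f$ have a convex hull coming within $\beta_1/2$ of every point of $A$. For small $\tau$, (8) gives $A\subset V(c,\beta r)+U(\beta_1)$, and hence the second part of (11).

For the first part let $w\in V(c,r)$ and $v\in B'$, and choose $v'\in V(c,\beta r)$ within $\beta_1$ of $v$. The vector $.99v'+.01w$ lies in $V(c,r)$ and is shorter than $K/4$, so it is within $\beta_1$ of $A$. By the choice of $\beta_1$, $w$ is within $\beta$ of $B$. The claim follows.

Finitely many of the neighborhoods $\{f':|f'-f|<\tau/2\text{ on }P\}$ cover $\mathcal F$. By compactness of the whole product space there are a finite set $P_0$, containing their sets $P$, and a number $\tau_1>0$, less than their numbers $\tau/2$, with the following property. Every table $f':P_0\to U(10K)$ that satisfies $f'(x)\cdot(x-c)\ge-4\tau_1$ on $P_0$ for some $c\in U(1)$ lies in one of these neighborhoods.

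A *survey* makes a pilot of tolerance $\tau_1$ and range $3$ at each point of $P_0$. It measures each mean to within $\tau_1$ and projects the results on $U(10K)$. If no pilot gives up and the table lies in one of the neighborhoods, it reports the corresponding triple. Otherwise it reports nothing. When the target is in $U(1)$, (9) shows that the table has the stated property with $c=\theta$. Lemma 2 now gives

**LEMMA 4.** *A survey of $U(c_0,r_0)$ can be made with $O_K(N\log\Lambda)$ observations so that the following holds with probability at least $1-\Lambda^{-2}$. Any triple reported fits and has $c\in U(c_0,r_0)$, $r\le r_0/4$; and a triple is reported if the ball contains the target.*

*Contraction at the optimal rate.* Surveys are too expensive to be made at every scale. The constant in (4) comes from the next construction. Put $\tau_0=e^{-3L}$. Let $B$ be a known stout set, let the target $\theta$ lie in $U(1)$, and assume that for $|x|\le K^2$

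$$\text{each }w\in V(x,\tau_0)\text{ is within }1/K\text{ of some }\tilde w\in B\text{ with }\tilde w\cdot(x-\theta)\ge H(x-\theta)-2\tau_0 .\tag{14}$$

Put $\kappa=\eta^2/(12\sqrt d)$. For nonempty $F\subset R^k$ let $j(F)$ be the greatest codimension of an affine subspace that comes within $\kappa$ of every point of $F$. Stoutness is used through the following inequality. If $\Delta$ is a nonempty set of the form $\{w\in B:w\cdot z\ge t\}$, and $\Delta\cap U(b)\subset F$, then

$$\operatorname{dist}(0,\Delta)\ge\sqrt{j(F)}-2\kappa .\tag{15}$$

To see this put $j=j(F)$, and suppose that $w\in\Delta$ has $|w|<\sqrt j-2\kappa$. Let $A$ be the $j$-dimensional affine subspace through $w$ orthogonal to the one defining $j(F)$. The points of $\Delta\cap A$ in $U(b)$ are within $2\kappa$ of $w$, and by convexity so are all points of $\Delta\cap A$. Choose an extreme point $w'$ of $B\cap A$ that maximizes $w'\cdot z$. It lies in $\Delta\cap A$, so $|w'|<\sqrt j$. The face of $B$ having $w'$ in its relative interior has dimension at most $k-j$, for otherwise it would meet $A$ in a segment with $w'$ inside. This contradicts (13).

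Let $\omega=e^{-\ell}\le1/3$. A *chain* is a sequence $u_0,u_1,\dots$ with $u_m$ in the lattice $\omega^md^{-1/2}Z^k$, $|u_0|\le2$, and $|u_{m+1}-u_m|\le\omega^m$. The *true chain* consists of lattice points nearest to $\theta$; it has $|u_m-\theta|\le\omega^m/2$. Define

$$F_m(x,u)=\{w\in B':\ w\cdot(x-u)\ge H(x-u)-3b\omega^m\}.$$

For $w\in B'$ the function $w\cdot z-H(z)$ has Lipschitz constant $2b$. Hence the sets $F_m(x,u_m)$ decrease along any chain. Call a possible next term $u$ of the chain $u_0,\dots,u_m$ *steady at $x$* if

$$F_m(x,u_m)\subset F_{m+1}(x,u)+U(\omega).$$

Let $u',u''$ both be steady at $x$. For $w'\in F_{m+1}(x,u')$ and $w''\in F_{m+1}(x,u'')$, addition of the defining inequalities gives $(w'-w'')\cdot(u''-u')\ge-6b\omega^{m+1}$. Since $|u''-u'|\le2\omega^m$, it follows that

$$|(w_1-w_2)\cdot(u''-u')|\le(6b+4)\omega^{m+1}\qquad\text{for }w_1,w_2\in F_m(x,u_m).$$

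If $j=j(F_m(x,u_m))$, we can choose $k-j+1$ points of this set in succession, each farther than $\kappa$ from the affine hull of its predecessors. So the steady terms agree, up to a constant times $\omega^{m+1}$, in $k-j$ orthogonal directions. There is therefore a constant $c_1$, depending only on $d$ and $\kappa$, such that

$$\text{at most }c_1\omega^{-j}\text{ next terms are steady at }x,\text{ and there are at most }c_1\omega^{-d}\text{ in all.}\tag{16}$$

Fix $\ell$, independently of $K$, with $\log(2c_1)\le\eta^2\ell/3$. Let $p=O(\log K)$ be the least positive integer with $20K\omega^p\le b$, and put

$$\gamma=K^{-3/2},\qquad Q=\lceil\log^2K\rceil,\qquad T=\Big\lceil\frac{\ell}{(1-\eta)\gamma}\Big\rceil,\qquad n=\Big\lceil\frac{(1+10\eta)L}{\gamma}\Big\rceil .$$

We take $n$ steps, grouped into stages $i=0,1,\dots$ of $T$ steps each. The levels are chosen by a collection of *gamblers*. In stage $i$, a gambler of order $q$, $1\le q\le Q$, holds a chain $u_0,\dots,u_m$ with $m=i+q+p$, and a positive capital. At the start a capital of $1$ is shared equally by all such gamblers, who number $e^{O(\log^2K)}$. For a gambler and a level $x$ put

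$$\Delta(x)=\{w\in B:\ w\cdot(x-u_m)\ge H(x-u_m)-20K\omega^m\}.$$

His *bet* $g(x)$ is the point $v$ of $\Delta(x)$ nearest $0$, shortened if necessary to length $\sqrt d$. The inequality defining $\Delta(x)$ is strict at some point of $B$, so $g$ is continuous. Since $|u_m|\le4$ and $B'\supset U(1)$, we have $v\cdot x\ge|x|-4-60K>0$ when $|x|=K^2$.

By Brouwer's theorem the sum of the bets, weighted by the capitals, has a zero in $U(K^2)$. Let $x_t$ be the lexicographically least zero. At $x_t$ make a pilot with tolerance $\tau_0$, range $2K^2$ and $\zeta=K^{-3}$. Measure its mean $w_t$ with $\lceil\gamma N\rceil$ observations, obtaining $y_t=w_t+\xi_t$. Multiply each gambler's capital by

$$1+2\gamma\,g(x_t)\cdot y_t .$$

If a pilot gives up, or $|y_t|>11K$, we stop and estimate $\theta$ by $0$. Otherwise all the factors are positive, and by the choice of $x_t$ the total capital remains $1$.

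At the end of a stage each gambler passes his capital to the gamblers of the same order who extend his chain by one term. He divides it into $T$ equal parts, one for each step $t$ of the stage. Half of part $t$ is shared equally by all the extensions. The other half is shared equally by those steady at $x_t$, or by all if none is steady.

Each pilot takes $O(NLK^{-2}\log K)=o(\gamma N)$ observations, so the total number is $(1+10\eta+o(1))LN$. There are $O(nL)=O(K^2)$ runs. By this and (10), with probability $1-o(1)$ every $w_t$ lies in $V(x_t,\tau_0)$ and every $|\xi_t|\le K$.

Now follow the gamblers of order $q$ who hold the true chain, and write $g_t$ for their bet at step $t$. Put $j_t(m)=j(F_m(x_t,u_m))$, and let $I_t(m)$ be $0$ or $1$ according as the true $u_{m+1}$ is or is not steady at $x_t$. All indices in use have $\omega^m\ge2\tau_0$, so (14) puts $w_t$ within $1/K$ of $\Delta(x_t)$. Also $\Delta(x_t)\cap U(b)\subset F_{m-p}(x_t,u_{m-p})$. With $i$ the stage containing $t$, the choice of $g_t$ and (15) give

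$$g_t\cdot w_t\ge|g_t|^2-\sqrt d/K,\qquad|g_t|^2\ge j_t(i+q)-\eta^2/3 .\tag{17}$$

Put $X_t=2\gamma g_t\cdot\xi_t$. By (10) its conditional mean is $0$, its conditional variance is at most $(2+o(1))\gamma|g_t|^2$, and its conditional fourth moment is $O(\gamma^2)$. On the event above $X_t=o(1)$, and since the logarithm is increasing,

$$\log(1+2\gamma g_t\cdot y_t)\ge2\gamma|g_t|^2+X_t-(\tfrac12+o(1))X_t^2-o(\gamma).$$

Apply Chebyshev's inequality, with deviation $L^{3/4}$, to the martingales formed from $X_t$ and $X_t^2$. Except with probability $O(QL^{-1/2})=o(1)$, we get for every $q$

$$\sum_t\log(1+2\gamma g_t\cdot y_t)\ge\gamma\sum_t|g_t|^2-o(L).\tag{18}$$

By (16) and the inequality of the arithmetic and geometric means, the true extension receives at the end of a stage a fraction at least

$$\frac1{2c_1}\exp\Big(-\frac\ell T\sum_{t\text{ in the stage}}\big[j_t(m)+dI_t(m)\big]\Big)$$

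of the capital. No capital ever exceeds $1$. Combining this with (17) and (18), and dividing by $\gamma$, we obtain

$$\sum_tj_t(i+q)\le(1-\eta)\sum_t\big[j_t(i+q+p)+dI_t(i+q+p)\big]+\big(\tfrac23\eta^2+o(1)\big)n .\tag{19}$$

Average (19) over $q$. For each $t$, the sums over $q$ of $j_t(i+q)$ and $j_t(i+q+p)$ differ by at most $dp=o(Q)$. The sum of the $I_t$ is $O(1)$, by the packing bound. Hence for large $K$

$$\frac1Q\sum_q\sum_tj_t(i+q)\le\eta n .$$

Thus for all but $\eta n$ steps there is a $q$ with $j_t(i+q)=0$.

The set $F_m(x,u)$ lies in a slab of width $3b\omega^m/|x-u|$. So $j_t(m)=0$ implies $|x_t-u_m|\le3b\omega^m/\kappa$, and at these steps $|x_t-\theta|=O(\omega^i)$. They form a majority of the last $\lceil3\eta n\rceil$ steps, during which

$$\ell i\ge(1-4\eta-o(1))\gamma n\ge(1+3\eta)L .$$

We estimate $\theta$ by the coordinatewise median of these last levels, and have established

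**LEMMA 5.** *Let $B$ be stout, let the target lie in $U(1)$, and let (14) hold. With $(1+10\eta+o(1))LN$ observations the target can be located to within $K^{-2}e^{-L}$ with probability $1-o(1)$.*

*Correction of errors.* Lemma 5 must be applied an unbounded number of times, so its occasional failures have to be repaired. Put $\lambda=\sqrt\Lambda$. Let $(c,r,B)$ fit, with $B$ stout, and call the triple *regular* if

$$V(\theta,r)\subset V(\theta,re^{-3\lambda})+U(\beta).\tag{20}$$

Assume this, and normalize the certified ball to $U(1)$, so that $r=K^6$. Since $V(c,\beta r)\subset V(\theta,r)$, we get from (9), (11) and (20)

$$w\cdot(x-\theta)\ge H(x-\theta)-2\beta|x-\theta|-\tau-19re^{-3\lambda}\qquad\text{for }w\in V(x,\tau).\tag{21}$$

Let $e^{-2\lambda}\le\rho\le1$, with $\Lambda$ large. If a ball $U(c',K^2\rho)$ contains $\theta$, then (14) holds once that ball is normalized to $U(1)$. Indeed the sets $V$ in question are contained in $V(c,r)$ by (8), so that (11) and (21) apply, and $\beta K^2=o(\tau_0)$.

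To *test* $c'$ at scale $\rho$, make a run in $U(c',2\rho)$. Its response at $z_t$ is obtained by a pilot, with tolerance $\rho/100$ and range $3\rho$, followed by a measurement with $\lceil N/K^2\rceil$ observations. Lemma 1 applies with $G=O(K)$ and accuracy $1/50$. With $\zeta=K^{-3}$ throughout, the test takes $O(N\log^3K)=o(LN)$ observations. It is passed if no pilot gives up and $|\bar y|\le1/4$. Apart from an event of probability $o(1)$, two things are true.

- If $|c'-\theta|\le\rho$, the test is passed. For (9) gives $w_t\cdot(z_t-\theta)\ge-\rho/100$, and then (7) gives $|\bar w|\le1/20$.
- If $|c'-\theta|>K^2\rho$, it is failed. For (21) gives $w_t\cdot(c'-\theta)\ge|c'-\theta|/2$, so that $|\bar w|\ge1/2$.

Keep a stack of points $c_0,\dots,c_i$, at first containing only $c_0=0$. Call $c_i$ *good* if $|c_i-\theta|\le e^{-iL}$, and *bad* otherwise. A *move* tests the top point $c_i$ at scale $e^{-iL}$, unless $i=0$, and removes it if it fails. If it is not removed, the move applies Lemma 5 to $U(c_i,K^2e^{-iL})$ and puts the estimate on top as $c_{i+1}$.

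Fix $K$ so large that each move takes at most $(1+11\eta)LN$ observations and, with conditional probability at least $1-\eta/20$, either removes a bad point or adds a good one. Make $J=\lceil(1+\eta)\lambda/L\rceil$ moves. By Azuma's inequality, with probability at least $1-\Lambda^{-2}$ at most $J'=\lceil\eta J/10\rceil$ moves are exceptions.

Every other move raises by one the excess of good points over bad. So the final stack reaches at least the index $J-2J'$, and it holds at most $J'$ bad points. The coordinatewise median of $c_{J-4J'},\dots,c_{J-2J'}$ is then within $\sqrt d\,e^{-(J-4J')L}\le e^{-\lambda}$ of $\theta$. Project this median on $U(1)$, and call the ball of radius $e^{-\lambda}$ about the result the *proposed ball*. (If the stack is too short, use the center $0$.) We arrive at

**LEMMA 6.** *From a fitting triple with $B$ stout, at most $(1+11\eta)((1+\eta)\lambda+L)N$ observations yield a proposed ball whose radius is $e^{-\lambda}$ times that of the certified ball. If the triple is regular and $\Lambda$ is large, the proposed ball contains the target with probability at least $1-\Lambda^{-2}$.*

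*The procedure.* Survey $U(1)$ in the first chart, and then proceed in rounds. Each round begins with a reported triple $(c,r,B)$.

1. If $r\le h$, stop and estimate by $c$. A target lies in $U(c,r)$, by Lemma 3 or by the certified ball.
2. If $B$ is not stout, pass to the chart of Lemma 3. If its dimension is $0$, stop and estimate by its single point. Otherwise survey its ball.
3. If $B$ is stout, survey the proposed ball of Lemma 6. If nothing is reported, return to the certified ball and make $\lceil\lambda\rceil$ surveys in succession, each of the ball certified by the preceding triple. Break off if a set that is not stout is reported.

The last triple reported begins the next round. All levels lie in $U(20)$. For the first survey stays in $U(14)$, and all later observations are taken within $O(1/K)$ of centers in $U(2)$.

Suppose that none of the exceptional events of Lemmas 4 and 6 occurs. Then every reported triple fits, and $r$ never increases. Each round lowers the dimension, or reports a set that is not stout, or divides $r$ by at least $e^\lambda$. Lemma 6 is therefore used at most $\lambda+O(1)$ times.

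Within one chart the target is fixed, and the intervals $[re^{-3\lambda},r]$ of rounds three apart do not overlap. By the packing bound, only $O_K(1)$ of these rounds violate (20). Only in those rounds can the survey of the proposed ball report nothing. There are thus $O_K(\lambda)$ surveys altogether, and the number of observations is at most

$$(1+\eta)(1+11\eta)N\Lambda+O_K(N\lambda\log\Lambda)\le(1+13\eta)N\Lambda$$

for large $\Lambda$. We stop in any case when this number is reached.

The same count shows that the probability of a first exceptional event is $O_K(\lambda\Lambda^{-2})$, which tends to $0$. Neither $K$ nor the required size of $\Lambda$ depends on $\epsilon$. Since $\eta$ was arbitrary, we obtain with Theorem 1

**THEOREM 2.** *Let $d,\sigma,C,\delta$ be fixed. Over the experiments that satisfy (1), (2), (3) and have a root in $U(1)$, relation (4) holds as $\epsilon$ and $h$ tend to $0$ in any manner.*

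Several devices above are borrowed. Choosing the level so that a combination of gamblers cannot gain is the defensive forecasting of Vovk, Takemura and Shafer (AISTATS 2005). The stack follows Feige, Raghavan, Peleg and Upfal (*SIAM J. Comput.* 23 (1994)). The count (16) and the use of (20) are modeled on the quantitative stratification of Cheeger and Naber (*Invent. Math.* 191 (2013)). The sets $W$ are relatives of the enlargements of monotone operators of Burachik, Iusem and Svaiter (*Set-Valued Anal.* 5 (1997)). Conditions on the distances of faces like (13) occur in Rogers's bound for sphere packings (*Proc. London Math. Soc.* 8 (1958)).

**4. Estimation of a vector quantile from categorical responses.** Suppose that each trial has one of the outcomes $0,1,\dots,d$. Let $Y$ be the vector of indicators of the last $d$, and let their probabilities $M(x)$ satisfy (1).

For example, a subject with unobserved thresholds $z_1,\dots,z_d$ may choose the $i$ that maximizes $x_i-z_i$, where $x_0=z_0=0$ and ties are broken by a fixed rule. Then $Y$ is a subgradient of a convex function of $x$, so (1) holds whatever the distribution of the thresholds. For $d=1$ this is the quantile problem of Robbins and Monro.

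Let the desired probabilities $\alpha_0,\dots,\alpha_d$ be positive. We define $\epsilon$-roots by Pearson's measure,

$$\sum_{i=0}^d\frac{(w_i-\alpha_i)^2}{\alpha_i}\le\epsilon^2,\qquad w_0=1-\sum_{i=1}^dw_i .\tag{22}$$

Let $\Sigma$ be the covariance of $Y$ when its mean is $\alpha$. Replace $x$ by $\Sigma^{1/2}x$ and $Y$ by $\Sigma^{-1/2}(Y-\alpha)$. This preserves (1), turns (22) into the Euclidean condition, and changes distances between levels by bounded factors. Condition (2) holds because the responses are bounded.

Condition (3) need not hold with $\sigma=1$. But it was used only in (10), and there only for the $\mu$-average of the covariance matrices, where $\mu$ has mean within $10Ka$ of the desired value. That average is at most the covariance of the mixed response. The mixed response is again categorical, so after the transformation its covariance is $(1+O(Ka))I$. For fixed $K$ this tends to $I$ with $\epsilon$, and the upper bound holds with $\sigma=1$.

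For the lower bound use categorical responses whose transformed mean is (5), with $\theta$ in a fixed small ball. Compare them with responses of constant mean $\alpha$. The log likelihood ratio of one observation has mean $(\frac12+o(1))|M_\theta|^2$ and variance $O(|M_\theta|^2)$, so the proof of Theorem 1 applies. Hence we have

**THEOREM 3.** *Fix $d$, $\delta$ and positive $\alpha_0,\dots,\alpha_d$. Over all categorical experiments satisfying (1) with a root in $U(1)$, the least number of trials needed to come within $h$ of an $\epsilon$-root in the sense (22), with probability at least $1-\delta$, is asymptotic to $2d\,\epsilon^{-2}\log(1/h)$ as $\epsilon,h\to0$.*

The upper bound applies in particular to the threshold model; we do not assert the lower bound for that subclass.

In one dimension, search at the rate given by channel capacity goes back to Horstein (1963) and to Burnashev and Zigangirov (1974), for a response curve with two known values. For general monotone curves Karp and Kleinberg (SODA 2007) found the order of the sample size. Gretta and Price (arXiv:2311.00840) found its leading constant, and the case $d=1$ of Theorem 3 is essentially theirs. Their proof uses the ordering of the line.

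**5. Lipschitz regression functions and convex minimization.** Suppose that $M$ satisfies (1), has a root in $U(1)$, and has Lipschitz constant at most a known $\Gamma>0$. Let the errors satisfy (3) and the second part of (2). The natural object is now a point with $|M(x)-\alpha|\le\epsilon$.

On $U(20)$ we have $|M-\alpha|\le21\Gamma$, so Theorem 2 applies after $C$ is enlarged. A point within $\eta\epsilon/\Gamma$ of a $(1-\eta)\epsilon$-root is a point of the required kind. In the other direction, the functions (5) with $h=(1+\eta)\epsilon/\Gamma$ have Lipschitz constant $\Gamma$. In both cases $\log(1/h)\sim\log(1/\epsilon)$. This gives

**THEOREM 4.** *For fixed $d,\sigma,C,\Gamma,\delta$, the least number of observations that guarantees $|M(x)-\alpha|\le\epsilon$ with probability at least $1-\delta$, over the class just described, is asymptotic to*

$$2d\sigma^2\epsilon^{-2}\log(1/\epsilon)\qquad(\epsilon\to0).$$

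*The same is true if $M$ is known to be the gradient of a convex function.*

For gradients, Allen-Zhu (NeurIPS 2018) and Foster, Sekhari, Shamir, Srebro, Sridharan and Woodworth (COLT 2019) gave upper bounds whose leading term is of order $\epsilon^{-2}\log^3(1/\epsilon)$. The latter authors also proved a lower bound of order $\epsilon^{-2}\log(1/\epsilon)$, by a reduction from noisy binary search. Bounds that are optimal up to logarithmic factors were obtained for nonsmooth convex functions by Davis and Drusvyatskiy (arXiv:1802.08556). For monotone fields they were obtained by Chen and Luo (arXiv:2208.05925) and, more recently, by Yoon and Loizou (arXiv:2609.36033).

Those upper bounds are uniform in the dimension when expressed in terms of the total variance, and they come from practical recursions. Ours has neither merit. In each fixed dimension, however, it removes the gap between the powers of the logarithm and determines the constant. To our knowledge neither had been done for any $d\ge2$.
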